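# A SHORT PROOF OF A CORRECTED RETENTION BOUND FOR PROBABILISTIC BRANCH AND BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zabinsky et al. (2011) state that, under symmetric noise, their probabilistic branch-and-bound (PBnB) algorithm retains a part of the target level set of positive measure with probability greater than $1-2\alpha$. We show that this is false as printed, and give a short, self-contained proof after correcting the pruning test. For independent replications and subregions taken from a countable family, the corrected test achieves $1-3\alpha/2$. It uses the original sample sizes and one extra batch of replications per iteration, and needs no hypothesis on the incumbent. For the unmodified algorithm, the same proof bounds the probability of failing without having misidentified the best sample point of some subregion. We also prove a weaker guarantee for the original test with larger samples and a fixed partitioning scheme.

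## 1 INTRODUCTION

When an objective function can be observed only through a noisy simulation, a search method may discard a good region because of misleading observations. Partition-based methods control this risk in different ways, for example by backtracking (Shi and Ólafsson 2000) or by stochastic bounds on subregions (Norkin, Pflug, and Ruszczyński 1998). The PBnB algorithm of Zabinsky et al. (2011) discards subregions permanently, using a test based on order statistics.

Its central guarantee is Theorem 3 of that paper, which we call the *retention bound*. It assumes that the noise is symmetric and that the incumbent has not yet entered the target level set. It concludes that the remaining region meets that set in positive measure with probability greater than $1-2\alpha$. The proof is deferred to Wang (2011, Chapter 4, Theorem 11). We have not had access to that dissertation and do not compare our argument with its steps.

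**The retention bound cannot be proved as printed, because it is false.** With the parameters of the original experiments it promises a success probability above $0.5$, whereas in Section 4.1 that probability is below $0.29$. The replications used to test a point are also those that made it look best. The resulting selection effect is known as the optimizer's curse (Smith and Winkler 2006).

We therefore correct the test. Under the sampling conventions of Section 2, our Theorem 3 gives the full conclusion of the retention bound for the corrected test, with a better constant and without the hypothesis on the incumbent. It also bounds the failures of the original test that involve no ranking error within a subregion. The proof follows a single point, the sample point with the smallest true value. Losing that point requires a batch of replications to fall entirely on one side of its median. No comparison of quantiles between subregions is needed. Theorem 4 is an independent supplement that keeps the original test and enlarges the samples. We do not treat the concentration and record-value theorems of the original paper.

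The closest earlier argument is Proposition 2 of Zabinsky et al. (2011). It handles exact evaluations by hitting the level set in the first iteration and keeping the best point afterwards, and we carry that idea over to noisy evaluations. Bracketing a median by sample extremes is classical (Thompson 1936) and already underlies the original test. Protecting the truly best visited solution with additional replications is the theme of Boesel, Nelson, and Kim (2003). For a variant with $m$ objectives and its own replication rule and noise assumption, Huang and Zabinsky (2014) obtain a nonempty intersection with probability at least $(1-\alpha)(1-m\alpha)$; see Huang and Zabinsky (2025, Theorem 2). The proof of Theorem 4 takes a union bound along one branch of the partition, a device familiar from tree search (see, for example, Zhao 2026).

Section 2 specifies the algorithm and the two tests. Section 3 contains the proofs, Section 4 the counterexamples, and Section 5 our conclusions.

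## 2 PROBABILISTIC BRANCH-AND-BOUND

The problem is to minimize a measurable function $f(x)=E[g(x,\xi_x)]$ over a set $S$. Let $\nu$ be Lebesgue measure in the continuous case and counting measure in the discrete case, with $0<\nu(S)<\infty$. Throughout, the distribution of $g(x,\xi_x)$ is symmetric about $f(x)$. It may depend on $x$.

Given $0<\delta<1$, let $y$ be the smallest number for which the *target set* $L=\{x\in S:f(x)\le y\}$ satisfies

$$\nu(L)\ge\delta\,\nu(S). \tag{1}$$

Fix $0<\alpha<1$ and $M\ge2$, and put $\alpha_k=\alpha/2^k$. The algorithm below is that of Zabinsky et al. (2011) when test (3) is used.

**Step 0: Initialize.** Split $S$ into $M$ subregions, forming the list $\Sigma_1$. Set $k=1$.

**Step 1: Sample and rank.** Let

$$N_k=\left\lceil\frac{\ln\alpha_k}{\ln(1-\delta)}\right\rceil,\qquad R_k=\left\lceil\log_2\frac{2(|\Sigma_k|-1)}{\alpha_k}\right\rceil. \tag{2}$$

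Add independent uniform points to each $\sigma\in\Sigma_k$ until it holds $N_k$ sample points. At each sample point $x$, draw a *batch* of $R_k$ replications, with mean $\hat g(x)$, minimum $g_*(x)$ and maximum $g^*(x)$. Let $b(\sigma)$ minimize $\hat g$ among the sample points of $\sigma$. The *incumbent* $I_k$ minimizes $\hat g$ among the points $b(\sigma)$.

**Step 2: Prune.** Keep the subregion containing $I_k$. The *original test* deletes another subregion $\sigma$ if

$$g^*(I_k)<g_*(b(\sigma)). \tag{3}$$

The *corrected test* draws one new batch of $R_k$ replications at $I_k$, with maximum $U_k$. It deletes $\sigma$ if

$$U_k<g_*(x)\quad\text{for every sample point }x\in\sigma. \tag{4}$$

**Step 3: Branch or stop.** Split each surviving branchable subregion into $M$ parts. These parts and the other survivors form $\Sigma_{k+1}$. Stop if no member of $\Sigma_{k+1}$ is branchable. Otherwise increase $k$ and return to Step 1.

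We use the following sampling conventions.

- Sample points in surviving subregions are kept. Repeated draws count as distinct points, and ties go to the point drawn first.
- Given all earlier draws, each replication at $x$ has the distribution of $g(x,\xi_x)$.
- Subregions have positive measure and belong to a countable family fixed in advance. This covers finite $S$, any fixed partitioning scheme, and equal splits of boxes along adaptively chosen coordinates.

Every executed iteration has $|\Sigma_k|\ge2$, since a lone survivor is either split or causes the algorithm to stop. Hence (2) gives

$$|\Sigma_k|\,2^{-R_k}\le\alpha_k. \tag{5}$$

Without noise, the two tests coincide. With noise, (4) adds $R_k$ evaluations to the $N_k|\Sigma_k|R_k$ made in Step 1, and it may prune fewer subregions.

Let $S_K$ be the region remaining after iteration $K$, or at termination if that comes sooner. Events below refer only to executed iterations. Define

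$$F_K=\{\nu(S_K\cap L)=0\},\qquad H_K=\{f(I_k)>y\text{ for all }k\le K\}.$$

The retention bound says that, supposing $H_K$, the failure event $F_K$ has probability less than $2\alpha$. Since $H_K$ is random, this can be read as a bound on $P(F_K)$, on $P(F_K\cap H_K)$, or on $P(F_K\mid H_K)$. The second reading is the weakest, and Section 4.1 refutes it for the original algorithm. For the corrected test we prove the first reading, and hence the second. The third fails for both tests even without noise (Section 4.3).

## 3 PERFORMANCE ANALYSIS

Call a batch at $x$ *low* if all its values are below $f(x)$, and *high* if all are above $f(x)$.

**Lemma 1** *If the point $x$ and the batch size $R$ are determined before the batch is drawn, then, given the earlier draws, the batch is low with probability at most $2^{-R}$. The same holds for high.*

*Proof.* By symmetry, each replication falls strictly on a given side of $f(x)$ with conditional probability at most $1/2$. ∎

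At iteration $k$, let $z(\sigma)$ minimize the true function $f$ among the sample points of $\sigma$. Let $Z_k$ minimize $f$ among all sample points in the subregions of $\Sigma_k$. The algorithm does not know these points. Unlike $b(\sigma)$ and $I_k$, however, they are determined before any batch of iteration $k$ is drawn.

Let $D_k$ be the event that iteration $k$ deletes the subregion containing $Z_k$. The next proposition reduces the problem to bounding these events.

**Proposition 2** *Under either test, $P\left(F_K\setminus\bigcup_{k\le K}D_k\right)\le\alpha/2$.*

*Proof.* By (1), $L$ occupies a proportion at least $\delta$ of some subregion in $\Sigma_1$. The $N_1$ points drawn there give

$$P(Z_1\notin L)\le(1-\delta)^{N_1}\le\alpha/2.$$

Suppose that $Z_1\in L$ and that no $D_k$ with $k\le K$ occurs. Each $Z_k$ is then kept, so $f(Z_k)$ is nonincreasing. Thus some subregion $\sigma\subseteq S_K$ contains a sample point in $L$.

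Almost surely, this forces $\nu(\sigma\cap L)>0$. Indeed, as $\sigma'$ ranges over the countable family of subregions, the sets $\sigma'\cap L$ of measure zero have a null union, which almost surely contains no sample point. ∎

To state the main result for both tests, let $W_K$ be the event that $b(\sigma)\ne z(\sigma)$ for some $\sigma\in\Sigma_k$ at some iteration $k\le K$.

**Theorem 3** *Assume symmetric noise, the sampling conventions of Section 2 and the sample sizes (2). For every $K\ge1$:*

*(a) Under the corrected test,*

$$P\big(\nu(S_K\cap L)>0\big)>1-\tfrac32\alpha>1-2\alpha.$$

*(b) Under the original test, $P(F_K\setminus W_K)<\tfrac32\alpha$.*

*Proof.* (a) If the batch at $Z_k$ is not high and the new batch at $I_k$ is not low, then

$$g_*(Z_k)\le f(Z_k)\le f(I_k)\le U_k, \tag{6}$$

so (4) does not delete the subregion of $Z_k$. Lemma 1 applies to both batches. Given the start of iteration $k$, the probability of $D_k$ is therefore at most $2\cdot2^{-R_k}$, which is at most $\alpha_k$ by (5). Proposition 2 now gives

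$$P(F_K)\le\frac\alpha2+\sum_{k=1}^K\alpha_k<\frac32\alpha.$$

(b) On $D_k\setminus W_K$, test (3) reads $g^*(z(\sigma))<g_*(Z_k)$, where $\sigma$ is one of the $|\Sigma_k|-1$ subregions not containing $Z_k$. Since $f(Z_k)\le f(z(\sigma))$, either the batch at $Z_k$ is high or the batch at one of these points $z(\sigma)$ is low. Lemma 1 and (5) give $P(D_k\setminus W_K)\le\alpha_k$. Summing as in (a) completes the proof. ∎

The proof uses only that $f(x)$ is a median of $g(x,\xi_x)$. Since the events $F_K$ increase with $K$, part (a) also bounds the failure probability at termination by $3\alpha/2$. Part (b) gives the printed bound for the unmodified algorithm whenever the best sample point of each subregion is almost surely identified, as it is without noise. In general $P(W_K)$ need not be small.

One may instead keep the original test and take more samples. This restores the weakest reading of the retention bound.

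**Theorem 4** *Assume symmetric noise and the sampling conventions of Section 2, and suppose that whether and how each subregion is split is fixed in advance. Use the original test, with (2) replaced by*

$$N_k=\left\lceil\frac{\ln\alpha_k}{\ln(1-\delta/2)}\right\rceil,\qquad R_k=\left\lceil\log_2\frac{N_k|\Sigma_k|}{\alpha_k}\right\rceil.$$

*Then $P(F_K\cap H_K)<2\alpha$ for every $K\ge1$.*

*Proof.* Put $\tau_0=S$. By (1) and averaging, we can choose successively a part $\tau_k$ of $\tau_{k-1}$ in which $L$ has proportion $p_k\ge\delta$. If $\tau_{k-1}$ is unbranchable, take $\tau_k=\tau_{k-1}$. This chain is deterministic. On $F_K$, some iteration $k\le K$ deletes $\tau_k$.

Generate the sample points along the chain in advance, whether or not the run uses them. At stage $k$, keep the points lying in $\tau_k$ and add uniform points until there are $N_k$. By induction, these are $N_k$ independent uniform points of $\tau_k$. The number $G_k$ of them in $L$ is thus binomial with parameters $N_k$ and $p_k$.

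By Lemma 1 and $N_k|\Sigma_k|2^{-R_k}\le\alpha_k$, the probability that any batch of iteration $k$ is low is at most $\alpha_k$. Suppose none is low, $H_K$ holds, and iteration $k$ deletes $\tau_k$. Then every sample point $x\in\tau_k$ satisfies

$$y<f(I_k)\le g^*(I_k)<g_*(b(\tau_k))\le\hat g(b(\tau_k))\le\hat g(x).$$

Given the points and the earlier iterations, the means $\hat g(x)$ are independent and symmetric about $f(x)$. For $x\in L$, each exceeds $y$ with probability at most $1/2$. This case therefore has probability at most

$$E[2^{-G_k}]=(1-p_k/2)^{N_k}\le\alpha_k.$$

Hence $P(F_K\cap H_K)\le2\sum_{k\le K}\alpha_k<2\alpha$. ∎

## 4 COUNTEREXAMPLES

Each failure below occurs in the first iteration, so it does not depend on how points or replications are reused later.

### 4.1 The Parameters of the Original Experiments

Run the original algorithm with $\alpha=0.25$, $\delta=0.1$ and $M=3$. Then (2) gives $N_1=20$ and $R_1=5$. Split $S=[0,3)$ into unit intervals and let $f(x)=x$, so that $L=[0,0.3]$. Evaluations on $[0,1)$ are exact. On $[1,3)$, each replication is $x+10$ or $x-10$ with equal probability.

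Suppose that at least one of the 40 sample points in $[1,3)$ receives five minus signs. All values at such a point are below $-7$, while every point without five minus signs has mean at least $-5$. The incumbent therefore has five minus signs, and

$$g^*(I_1)<-7<0\le g_*\big(b([0,1))\big).$$

Test (3) deletes $[0,1)$, which contains all of $L$. This incumbent and all later ones lie outside $L$. For every $K\ge1$, it follows that

$$P(F_K\cap H_K)\ge1-(31/32)^{40}>1-e^{-5/4}>0.71>2\alpha.$$

This contradicts all three readings of the retention bound.

### 4.2 Normal Noise of Constant Variance

The failure does not require discrete noise or unequal variances. Fix $\alpha$ and run the original algorithm with $M=2$ and additive standard normal noise. Split $S=[0,2)$ into $\sigma_1=[0,1)$ and $\sigma_2=[1,2)$. For $\delta<1/2$, let $f$ equal $0$ on $L=[0,2\delta)$, equal $1/\delta$ on $\sigma_1\setminus L$, and equal $1$ on $\sigma_2$.

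Let $\delta\to0$. Then $R_1$ stays fixed, $N_1\to\infty$, and the expected number $2\delta N_1$ of sample points in $L$ stays bounded. The probability of a negative observation in $\sigma_1\setminus L$ is at most $N_1R_1e^{-1/(2\delta^2)}\to0$. Hence the smallest observation in $\sigma_1$ is bounded below in probability.

Meanwhile $\hat g(b(\sigma_2))\to-\infty$ in probability. The residuals of a normal sample are independent of its mean, so the distribution of $g^*(b(\sigma_2))-\hat g(b(\sigma_2))$ does not depend on $\delta$. Thus $g^*(b(\sigma_2))\to-\infty$ in probability as well. With probability tending to one, the incumbent lies in $\sigma_2$ and $\sigma_1$ is deleted, so $P(F_1\cap H_1)\to1$. The original algorithm therefore has no positive retention guarantee depending on $\alpha$ alone.

### 4.3 Conditioning on the Incumbent

Use the parameters and partition of Section 4.1, with no noise. Let $f$ equal $0$ on $L=[0,0.3]$, equal $2$ on $(0.3,1)$, and equal $1$ on $[1,3)$. Then $H_1$ is the event that no sample point lies in $L$, which has positive probability. On this event both tests delete $[0,1)$. Hence $P(F_1\mid H_1)=1$, whatever the sample sizes.

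## 5 CONCLUSIONS

The printed retention bound for PBnB fails because the pruning test is applied to points selected by the same replications. Re-evaluating the incumbent once, and comparing it with every observation in a subregion, restores the conclusion under the stated sampling conventions and improves the constant. The proof then needs only one good point in the first sample and the inequalities (6) at each iteration. We have not studied how much the corrected test slows the reduction of the feasible region, and this is the main practical question left open.
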